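\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\bu}{\mathbf{u}}

\title{A short stability proof for data-enabled moving horizon estimation under a contraction condition on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the stability theorem of Li and Yin for data-enabled moving horizon estimation (MHE) with a Koopman surrogate. Specifically, we subtract a feasible solution from the optimal one. The difference is bounded by convexity and, up to the error in the data, is a free response of the surrogate. Detectability and one induction then give the error bound. The setting is that of Li and Yin: a controllable and detectable surrogate, persistently exciting data, a Lipschitz lifting, and one scheduling sequence shared by the surrogate and the estimator. This sequence may be bounded or may grow linearly with the estimation error. We also impose a contraction condition on the weights, which is weaker than the tuning used in the original proof. That tuning is not listed among the assumptions of the original theorem. Two examples show that neither the tuning nor the shared scheduling sequence can simply be omitted.
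\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) recovers the state of a constrained system by fitting a trajectory to a window of recent measurements \citep{rao2001,schiller2023}. When no model is available, Willems' fundamental lemma \citep{willems2005} allows recorded trajectories to take its place. For linear systems, robust stability of the resulting estimator was proved by \citet{wolff2021} with exact offline data and by \citet{wolff2024} with noisy offline data. More recent work on linear systems addresses sample complexity \citep{duan2026} and outliers \citep{yao2026}.

\citet{li2026} extended this approach to nonlinear systems through a learned linear parameter-varying (LPV) Koopman surrogate. Their main result, Theorem~2, bounds the estimation error by a decaying initial error, discounted sums of online disturbances, and a term that vanishes with the offline noise and modeling error. The only proof known to us is theirs, which builds on \citet{wolff2024} and imports several estimates from that paper. It bounds the optimal cost from both sides, constructs two auxiliary trajectories, and compares them through a detectability inequality with disturbances. It then derives separate estimates for the start-up phase, unrolls the recursion in blocks, and rearranges the resulting double sums.

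Motivated by the length of this argument, we give a proof that works with a single object: the difference between the optimal solution and one feasible solution. The inputs and online measurements cancel in this difference. Convexity bounds all of its penalized components at once, and detectability is needed only for a free response. The same computation covers the start-up phase, and one induction replaces the unrolling. No external stability result is used, and the one rank condition that we need is proved below.

Two points about the statement should be made at the outset. First, the proof of \citet{li2026} tunes the prior weight to obtain a contraction, although their listed assumptions do not require this. Second, it uses the same scheduling sequence in the surrogate and in the estimator. We keep the second convention and weaken the first requirement. Section~\ref{sec:examples} shows that the theorem is false if either is dropped.

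Several ingredients come from earlier work. Comparing with a feasible point built from a pseudoinverse, and obtaining contraction from a long horizon and a small prior weight, follow \citet{wolff2021,wolff2024} and \citet{li2026}. Detectability in terms of undisturbed trajectories is also used by \citet{wolff2021}. The convexity inequality is the classical one for projections. Related arguments appear in proximity MHE \citep{gharbi2020} and, most closely, in the analysis of a kernel-based estimator by \citet{huang2026}. Our contribution is to apply it to the Hankel-constrained problem so that the intermediate constructions become unnecessary.

\section{Preliminaries}

\subsection{Notation}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|z\|_P^2=z^\top Pz$, and $M^\dagger$ is the pseudoinverse of $M$. The vector $z_{[a,b]}$ stacks $z_a,\dots,z_b$. The Hankel matrix $\Hk_n(z_{[a,b]})$ has columns $z_{[i,i+n-1]}$, $a\le i\le b-n+1$, and is empty if $n=0$. Offline quantities carry the superscript ``$o$'', and noisy measurements carry a tilde.

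\subsection{System description}
We consider
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad y_k=Cx_k,\qquad \tilde y_k=y_k+\varepsilon_{y,k},
\end{equation}
where $x_k\in\X\subset\mathbb R^{n_x}$, $u_k\in\U$, and the sets $\X$, $\U$ are compact and convex. Offline, inputs $u^o_{[0,T-1]}$ and measurements $\tilde x^o_{[0,T]}$, $\tilde y^o_{[0,T]}$ are recorded, with $\|\tilde x^o_i-x^o_i\|\le\bar\varepsilon_x$ and $\|\tilde y^o_i-y^o_i\|\le\bar\varepsilon_y$. Online, only $u_k$, $\tilde y_k$ and an initial guess $\bar x_0$ are available.

\subsection{LPV Koopman surrogate}
Let $\psi:\mathbb R^{n_x}\to\mathbb R^{n_z}$ be the lifting function and $z_k=\psi(x_k)$. Given a scheduling sequence $p_k$, let $\bu_k=[u_k^\top,(p_k\otimes u_k)^\top]^\top$. The residuals $w_k$, $d_k$, $r_k$ of the surrogate are defined by
\begin{equation}\label{eq:surrogate}
z_{k+1}=Az_k+B\bu_k+w_k,\qquad y_k=CDz_k+d_k,\qquad x_k=Dz_k+r_k.
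\end{equation}
The \emph{nominal} system is \eqref{eq:surrogate} with zero residuals. Let $\bar r$ bound the reconstruction residual $\|x-D\psi(x)\|$ on $\X$.

Let $\check z^o$, $\check y^o$ be the nominal response to $\bu^o_{[0,T-1]}$ from $z_0^o$. Let $\bar\Delta_z^o$ and $\bar\Delta_y^o$ bound $\|z_i^o-\check z_i^o\|$ and $\|y_i^o-\check y_i^o\|$ for $0\le i\le T$. We set $\tilde z_i^o=\psi(\tilde x_i^o)$ and
\[
\delta=\max\{\bar\varepsilon_x,\bar\varepsilon_y,\bar\Delta_z^o,\bar\Delta_y^o,\bar r\},\qquad
\nu_k=\|w_k\|+\|\varepsilon_{y,k}\|+\|d_k\|.
\]

\section{Trajectory-based representation of the surrogate}

Fix an estimation horizon $N\ge1$.

\begin{definition}[\citealp{willems2005}]
The sequence $\bu_{[0,T-1]}$ is persistently exciting of order $L$ if $\Hk_L(\bu_{[0,T-1]})$ has full row rank.
\end{definition}

\begin{assumption}\label{ass:pe}
$(A,B)$ is controllable, and $\bu^o_{[0,T-1]}$ is persistently exciting of order $N+n_z+1$.
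\end{assumption}

The following rank condition is due to \citet{willems2005}. We include a polynomial form of the Cayley--Hamilton argument of \citet{vanwaarde2020}.

\begin{lemma}\label{lem:rank}
If Assumption~\ref{ass:pe} holds, then for $0\le n\le N$ the matrix
\[
M_n=\begin{bmatrix}\Hk_1(\check z^o_{[0,T-n]})\\ \Hk_n(\bu^o_{[0,T-1]})\end{bmatrix}
\]
has full row rank.
\end{lemma}

\begin{proof}
Let $\sigma$ be the forward shift and $\chi(s)=\det(sI-A)$. A vector in the left kernel of $M_n$ gives a relation $a^\top\check z^o+b(\sigma)\bu^o=0$ at times $0,\dots,T-n$, where $b$ is a polynomial row of degree less than $n$. Apply $\chi(\sigma)$ and use $\chi(\sigma)\check z^o=\operatorname{adj}(\sigma I-A)B\bu^o$. This gives
\[
\big[a^\top\operatorname{adj}(\sigma I-A)B+\chi(\sigma)b(\sigma)\big]\bu^o=0
\quad\text{at times }0,\dots,T-n-n_z.
\]
The bracket has degree less than $n+n_z$, so it is zero by persistency of excitation. Thus $a^\top(sI-A)^{-1}B=-b(s)$. The left side tends to zero as $s\to\infty$ and the right side is a polynomial, so both vanish. Hence $b=0$, and $a=0$ by controllability.
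\end{proof}

For a window length $n\le N$, we abbreviate
\[
H_u=\Hk_n(\bu^o_{[0,T-1]}),\qquad H_z=\Hk_{n+1}(\check z^o_{[0,T]}),\qquad H_y=\Hk_{n+1}(\check y^o_{[0,T]}).
\]
The matrices $\tilde H_z$, $\tilde H_y$ are formed in the same way from $\tilde z^o$, $\tilde y^o$. By linearity, $(H_z\alpha,H_y\alpha)$ is a nominal trajectory with input $H_u\alpha$ for every $\alpha$. Its initial state and input are the two blocks of $M_n\alpha$.

\section{Data-enabled moving horizon estimation}

\subsection{The estimator in the lifted space}
At time $k$, let $n=\min\{k,N\}$ and $t=k-n$. The estimator of \citet{li2026} minimizes
\begin{equation}\label{eq:cost}
V(\varphi)=\lambda_z\|\hat z_t-\bar z_t\|_P^2+\sum_{j=t}^k\big(\|\pi_j^z\|_Q^2+\|\pi_j^y\|_R^2\big)+\mu\|\alpha\|^2
\end{equation}
over $\varphi=(\hat z,\pi^z,\pi^y,\alpha)$, where $\hat z$, $\pi^z$, $\pi^y$ are indexed by $t\le j\le k$, subject to
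\begin{equation}\label{eq:con}
H_u\alpha=\bu_{[t,k-1]},\qquad \tilde H_z\alpha=\hat z+\pi^z,\qquad \tilde H_y\alpha=\tilde y_{[t,k]}-\pi^y,\qquad D\hat z_j\in\X .
\end{equation}
Here $P,Q,R$ are positive definite, $\lambda_z,\lambda_\alpha>0$, and $\mu=\lambda_\alpha(\bar\varepsilon_x+\bar\varepsilon_y+\bar\Delta_z^o+\bar\Delta_y^o)$. The estimate $\hat z^*_{k|k}$ is the last block of $\hat z$ in any minimizer $\varphi^*$, and $\hat x^*_{k|k}=D\hat z^*_{k|k}$. The prior is $\bar z_0=\psi(\bar x_0)$ for $k<N$ and $\bar z_t=\hat z^*_{t|t}$ for $k\ge N$. We write
\[
e_k=\|z_k-\hat z^*_{k|k}\|.
\]
As in the original analysis, the same $p_k$ enters \eqref{eq:surrogate} and \eqref{eq:con}. Thus $w_k$ is the residual for the scheduling sequence that the estimator uses.

\begin{assumption}\label{ass:reg}
$\psi$ is $L_\psi$-Lipschitz on a set containing $\X$, $\bar x_0$ and the points $\tilde x_i^o$. There is $\ell\ge1$ such that $\|p_k\|\le\ell(1+e_k)$ for all $k$.
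\end{assumption}

The original proof uses the Lipschitz bound at these same points. It also uses a bounded scheduling sequence, namely $p_k=\lambda(z_k,u_k)$ with a continuous scheduling map $\lambda$. Assumption~\ref{ass:reg} includes that case. It further includes the implementable choice $p_k=\lambda(\hat z^*_{k|k},u_k)$ when $\lambda$ is globally Lipschitz, as their ReLU network is. Remark~\ref{rmk:cont} treats this choice for a merely continuous $\lambda$.

\subsection{Stability analysis}

\begin{assumption}\label{ass:det}
$(A,CD)$ is detectable.
\end{assumption}

Consequently, there are $c_z,c_h>0$ and $\xi\in(0,1)$ such that
\begin{equation}\label{eq:det}
\|A^nz\|\le c_z\xi^n\|z\|+c_h\sum_{i=0}^{n-1}\|CDA^iz\|\qquad\text{for all }z\in\mathbb R^{n_z},\ n\ge0.
\end{equation}
Indeed, choose $L$ such that $F=A-LCD$ satisfies $\|F^i\|\le c_z\xi^i$, and use $A^n=F^n+\sum_{i<n}F^{n-1-i}LCDA^i$. Any constants satisfying \eqref{eq:det} may be used below. In particular, those of Definition~2 in \citet{li2026} qualify, as one sees by setting the residuals there to zero.

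Let $\underline p,\underline q,\underline r$ be the smallest eigenvalues of $P,Q,R$, and let $\bar p$ be the largest eigenvalue of $P$.

\begin{assumption}\label{ass:tune}
The parameters satisfy $\rho:=\kappa\sqrt{\lambda_z\bar p}<1$, where
\[
\kappa=\left(\frac{c_z^2\xi^{2N}}{\lambda_z\underline p}+\frac{1+c_z^2\xi^{2N}}{\underline q}+\frac{Nc_h^2}{\underline r}\right)^{1/2}.
\]
\end{assumption}

This holds whenever $c_z^2\xi^{2N}\bar p<\underline p$ and $\lambda_z$ is small enough.

\begin{remark}\label{rmk:tune}
Assumption~\ref{ass:tune} covers every tuning treated by the original proof. Assumption~6 of \citet{li2026} consists of $c_z\xi^N\le\lambda_z\underline p$, $c_z+1\le\underline q$, $c_h\le\underline r$, and a lower bound on $\lambda_\alpha$. Part (II.a) of their proof further tunes $\lambda_z$ so that
\[
\omega_z=\epsilon+\sqrt{\eta_N\lambda_z\bar p}<1,\qquad\text{where }\epsilon>0,\quad \eta_N=\lambda_z\underline p+(N+1)(\underline q+\underline r)+\mu.
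\]
Their three inequalities give $\kappa^2\le\lambda_z\underline p+\underline q+N\underline r\le\eta_N$. Hence $\rho<\omega_z<1$.
\end{remark}

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:sys}, its surrogate \eqref{eq:surrogate}, and the estimator \eqref{eq:cost}--\eqref{eq:con}, with a common scheduling sequence. If Assumptions~\ref{ass:pe}--\ref{ass:tune} hold, then there exist $\gamma>0$ and $\theta_z\in(0,1)$ such that, for all $k\ge0$,
\begin{equation}\label{eq:main}
\|x_k-\hat x^*_{k|k}\|\le\gamma\Big(\theta_z^k\|x_0-\bar x_0\|+\sqrt\delta+\sum_{\tau=0}^k\theta_z^\tau\big(\|w_{k-\tau}\|+\|\varepsilon_{y,k-\tau}\|+\|d_{k-\tau}\|\big)\Big).
\end{equation}
The constants do not depend on $\delta\ge0$, $x_0$, $\bar x_0$, the online inputs, or the noise and residual sequences.
\end{theorem}

\begin{proof}
Put $\beta=\ell\sqrt\delta$. The letter $c$ denotes constants that depend only on $A,B,C,D,\X,\U$, $\max_\X\|\psi\|$, $L_\psi$, $c_z,c_h,\xi$, $T$, the estimator parameters, and $\max_{n\le N}\|M_n^\dagger\|$. We write $O(s)$ for a vector of norm at most $cs$.

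Both $x_k$ and $\hat x^*_{k|k}$ lie in $\X$. For any fixed $\beta_0\in(0,1]$, the case $\beta\ge\beta_0$ therefore follows by taking $\gamma\ge\ell\operatorname{diam}(\X)/\beta_0$. So we assume $\beta<\beta_0$, with $\beta_0$ to be chosen in (III). We may also assume $\X\subset\operatorname{im}D$. Otherwise some point of $\X$ has distance $h>0$ from $\operatorname{im}D$, so $\delta\ge\bar r\ge h$, and the choice $\beta_0=\min\{1,\sqrt h\}$ leaves nothing to prove. Note that $\delta\le\sqrt\delta\le\beta$ and, by comparing entries,
\begin{equation}\label{eq:pert}
\|\tilde H_z-H_z\|+\|\tilde H_y-H_y\|\le c\mu,\qquad \mu\le4\lambda_\alpha\delta .
\end{equation}
Fix $k$, and let $m_k=\max_{t\le j<k}e_j$ (with $m_0=0$) and $S_k=\beta+\sum_{j=t}^k\nu_j$.

\medskip\noindent\textbf{(I) A feasible point.}
Define $\varphi'$ by
\[
\alpha'=M_n^\dagger\begin{bmatrix}z_t\\ \bu_{[t,k-1]}\end{bmatrix},\qquad \hat z_j'=z_j+D^\dagger r_j,
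\]
with the slack variables determined by \eqref{eq:con}. It is feasible: Lemma~\ref{lem:rank} gives the input constraint, and $r_j\in\operatorname{im}D$ gives $D\hat z_j'=x_j\in\X$. Moreover, $\hat z'_j=z_j+O(\delta)$. By Assumption~\ref{ass:reg}, $\sqrt\delta\,\|\alpha'\|\le c\beta(1+m_k)$.

The pair $(H_z\alpha',H_y\alpha')$ is the nominal response from $z_t$ to the actual input. By \eqref{eq:surrogate}, it differs from $(z_{[t,k]},\tilde y_{[t,k]})$ by $O(\sum_{j=t}^k\nu_j)$. In view of \eqref{eq:pert}, both slack variables and $\sqrt\mu\,\alpha'$ are thus $O(S_k+\beta m_k)$. Therefore,
\begin{equation}\label{eq:cand}
\sqrt{V(\varphi')}\le\sqrt{\lambda_z\bar p}\,\|z_t-\bar z_t\|+c(S_k+\beta m_k).
\end{equation}

\medskip\noindent\textbf{(II) The difference is almost a free response.}
Write $\varphi^*-\varphi'=(\zeta,a,b,g)$, and define $J\ge0$ by
\[
J^2=\lambda_z\|\zeta_t\|_P^2+\sum_{j=t}^k\big(\|a_j\|_Q^2+\|b_j\|_R^2\big)+\mu\|g\|^2 .
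\]
Since $V$ is quadratic and $\varphi^*$ minimizes it over a convex set,
\begin{equation}\label{eq:proj}
V(\varphi')=V(\varphi^*)+\nabla V(\varphi^*)^\top(\varphi'-\varphi^*)+J^2\ge J^2 .
\end{equation}
Subtracting the constraints gives $H_ug=0$, $\tilde H_zg=\zeta+a$ and $\tilde H_yg=-b$. The first equation says that $(H_zg,H_yg)$ is the free response from some state $z$. By \eqref{eq:pert}, removing the tildes in the other two causes an error of at most $c\mu\|g\|\le c\sqrt\mu\,J$, which is $O(\beta J)$. Hence
\[
A^iz=\zeta_{t+i}+a_{t+i}+O(\beta J),\qquad CDA^iz=-b_{t+i}+O(\beta J),\qquad 0\le i\le n.
\]
Inserting this into \eqref{eq:det} yields
\[
\|\zeta_k\|\le c_z\xi^n\big(\|\zeta_t\|+\|a_t\|\big)+\|a_k\|+c_h\sum_{j=t}^{k-1}\|b_j\|+c\beta J .
\]
The right side is at most $cJ$ for every $n$. For $n=N$, it is at most $(\kappa+c\beta)J$ by the Cauchy--Schwarz inequality.

Now $e_k\le\|\zeta_k\|+c\delta$. The prior error $\|z_t-\bar z_t\|$ equals $e_t\le m_k$ if $k\ge N$, and is at most $L_\psi\|x_0-\bar x_0\|$ if $k<N$. So \eqref{eq:cand} and \eqref{eq:proj} give, for every $k$,
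\begin{equation}\label{eq:rec}
e_k\le(\rho+c\beta)\,m_k+cS_k+c\,\|x_0-\bar x_0\|\,\mathbf 1_{\{k<N\}} .
\end{equation}

\medskip\noindent\textbf{(III) Induction.}
Choose $\theta_z\in(0,1)$ with $\theta_z^N>\rho$, and set
\[
G_k=\theta_z^k\|x_0-\bar x_0\|+\beta+\sum_{\tau=0}^k\theta_z^\tau\nu_{k-\tau}.
\]
Each of $S_k$, $\|x_0-\bar x_0\|\mathbf 1_{\{k<N\}}$ and $G_j$ ($t\le j\le k$) is at most $\theta_z^{-N}G_k$. In particular, \eqref{eq:rec} gives $e_k\le(\rho+c_1\beta)m_k+c_1G_k$ for a constant $c_1$.

Choose $\beta_0\in(0,1]$ so that $\vartheta:=(\rho+c_1\beta_0)\theta_z^{-N}<1$, and let $\Gamma=c_1/(1-\vartheta)$. If $e_j\le\Gamma G_j$ for all $j<k$, then
\[
e_k\le\vartheta\Gamma G_k+c_1G_k=\Gamma G_k .
\]
This bound therefore holds for all $k$. Finally, $\|x_k-\hat x^*_{k|k}\|\le\|D\|e_k+\delta\le(\|D\|\Gamma+1)G_k$, which gives \eqref{eq:main}.
\end{proof}

Inequality \eqref{eq:main} is the conclusion of Theorem~2 in \citet{li2026}, with $\gamma_z=\gamma_w=\gamma_\varepsilon=\gamma_d=\gamma$ and the class-$\mathcal K$ function $\theta(s)=\gamma\sqrt s$.

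\begin{remark}
The independence of the constants from $\delta$ matters. If $\theta$ could depend on a given $\delta>0$, then $\theta(s)=(1+\operatorname{diam}\X)s/\delta$ would satisfy their inequality for any weights and any scheduling. The content of the theorem lies in the case $\delta=0$ and in uniformity as $\delta\to0$. Theorem~\ref{thm:main} provides both.
\end{remark}

\begin{remark}\label{rmk:cont}
Let $p_k=\lambda(\hat z^*_{k|k},u_k)$ with $\lambda$ only continuous. If $\bar x_0\in\X$ and $\nu_k\le\bar\nu$ for all $k$, then \eqref{eq:main} holds without assuming the growth bound on $p_k$, with $\gamma$ depending also on $\lambda$ and $\bar\nu$. Indeed, $\Gamma$, $\theta_z$ and $\beta_0$ do not depend on $\ell$. For $\beta<\beta_0$ we have $G_k\le\bar G:=\operatorname{diam}\X+1+\bar\nu/(1-\theta_z)$. Let $\ell\ge1$ bound $\|\lambda(z,u)\|$ for $u\in\U$ and $z$ within distance $\Gamma\bar G$ of $\psi(\X)$. Step $k$ of the induction uses the growth bound only for $j<k$, where it follows from $e_j\le\Gamma\bar G$.
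\end{remark}

\section{Examples}\label{sec:examples}

Both examples have $\psi(x)=x$, $D=I$, exact data ($\delta=0$), no online noise, and true state $x_k\equiv0$. With zero residuals, any bound of the form \eqref{eq:main} would force $\hat x^*_{k|k}\to0$.

\subsection{The tuning cannot be omitted}
Let $\X=[-3,3]^3$, $\U=[-3,3]$, and
\[
x_{k+1}=(x_{k,2},\,x_{k,3},\,u_k),\qquad y_k=x_{k,1},\qquad \lambda(z,u)=u .
\]
The surrogate is exact, controllable and observable, with $A$ the shift matrix and no dependence on the second component of $\bu_k=(u_k,u_k^2)$. Two well-separated offline pulses, $+1$ and $-1$, padded with zeros, give persistency of excitation of any prescribed order. Take $N=1$, $\lambda_z=1$, $P=Q=2KW$ and $R=K$, where
\[
W=\begin{bmatrix}1&-1&0\\-1&6&2\\0&2&1\end{bmatrix}
\]
is positive definite. For large $K$ and $\lambda_\alpha$, all assumptions listed in Theorem~2 of \citet{li2026} hold, including their Assumption~6. Since $\mu=0$, the minimizers do not depend on $K$ or $\lambda_\alpha$.

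Let $u_k\equiv0$, and ignore the state constraint for the moment. Let $s$ be the first block of $H_z\alpha$, which is arbitrary by Lemma~\ref{lem:rank}. Minimizing over $\hat z$ gives $\hat z_t=(s+\bar z_t)/2$ and, for $k\ge1$, $\hat z_k=As$. What remains of $V/K$ is
\[
\|s-\bar z_0\|_W^2+s_1^2\quad(k=0),\qquad \|s-\bar z_t\|_W^2+s_1^2+s_2^2\quad(k\ge1).
\]
For $\bar x_0=(\tfrac32,\tfrac94,-\tfrac12)$, the first function is minimized at $s=(\tfrac12,\tfrac74,\tfrac12)$, because $W(\bar x_0-s)=(\tfrac12,0,0)$. Hence $\hat z^*_{0|0}=(1,2,0)$. For $\bar z_t=(1,2,0)$, the second is minimized at $s=(0,1,2)$, because $W(\bar z_t-s)=(0,1,0)$. Hence $\hat z^*_{k|k}=As=(1,2,0)$ again.

These unique unconstrained estimates all lie in $\X$, so they also solve the constrained problems. The error thus equals $\sqrt5$ for all $k$. The listed assumptions alone do not imply the theorem.

\subsection{The scheduling sequence must be shared}
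Let $\X=\U=[-1,1]$, $x_{k+1}=x_ku_k$, $C=0$ and $\lambda(z,u)=z$. With $p_k=z_k$, the surrogate with $A=0$ and $B=[0,1]$ is exact, controllable and detectable. Choose offline states $x_i^o\in\{\pm1\}$ that contain every sign pattern of length $L+1$, using the inputs $u_i^o=x_i^ox_{i+1}^o$. Then $\bu_i^o=(x_i^ox_{i+1}^o,\,x_{i+1}^o)$ is persistently exciting of order $L$, because distinct square-free monomials are linearly independent on $\{\pm1\}^{L+1}$.

Let $u_k\equiv1$ and $\bar x_0=1$, and let the estimator use $p_k=\hat z^*_{k|k}$. By induction, $\hat z\equiv1$ is the unique estimate with zero cost at every $k$. The error equals $1$ for all $k$, whatever the horizon and weights. Hence \eqref{eq:main} is false if $w_k$ is computed with the true scheduling parameter while the estimator uses another one. With the shared sequence, $w_k=-1$, and there is no conflict with Theorem~\ref{thm:main}.

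\section{Conclusion}
We proved the stability bound of \citet{li2026} using one feasible point, one convexity inequality, and one induction. The proof covers every tuning treated by the original argument, with constants that are uniform in $\delta$. It also allows the scheduling parameter to be computed from the estimate by a Lipschitz network.

Some limitations remain. The contraction condition is only sufficient, and it involves detectability constants that are not directly available from the data. In addition, a scheduling mismatch is counted as part of $w_k$. The second example shows that removing it from the bound requires a further assumption.

\end{document}
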